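# Randomization and Additional Information in Finite Identification: A Threshold at 3/5

Claude

*Autonomous unpublished manuscript*

## Abstract

A one shot learner of recursive functions can be strengthened by letting it toss coins, or by telling it an upper bound on the least index of the target. For a class $\mathcal U$, let $P(\mathcal U)$ and $P^+(\mathcal U)$ be the suprema of the success probabilities attainable without and with such a bound. Freivalds, Karpinski and Smith found that deterministic learnability from a bound rules out $1/2<P(\mathcal U)<1$. We show that this is part of a phenomenon with a sharp threshold. If $P^+(\mathcal U)>3/5$, then $P(\mathcal U)$ lies in a fixed set of rationals that accumulates only at 0. If $P^+(\mathcal U)=3/5$, then $P(\mathcal U)$ can be any real number in $(0,1/7]$. We also prove that the bound gives no general amplification. If all classes learnable with probability $p$ are learnable from a bound with probability $q$, then they are all learnable without one with every probability below $q$.

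## 1 Introduction

In finite identification a machine reads $f(0),f(1),\ldots$ and outputs a single program, which has to compute $f$. Freivalds [Fre 79] allowed the machine to toss coins. Freivalds and Wiehagen [FW 79] studied learners that are given an upper bound on the least index of $f$. Freivalds, Karpinski and Smith [FKS 96] asked how these two resources interact, and found them incompatible. Their theorem concerns a deterministic machine that has the bound and a randomized machine that lacks it and succeeds with probability above 1/2. Here both machines are randomized, and the probabilities may be small.

Fix a Gödel numbering $\varphi$, and let $\min_\varphi f$ be the least index of $f$. All classes consist of total recursive functions.

**Definition 1.1** *A class $\mathcal U$ is in $randFIN(p)$ if some randomized machine, given the graph of any $f\in\mathcal U$, outputs an index of $f$ with probability at least $p$. It is in $randFIN^+(p)$ if some randomized machine does so whenever it is also given a number $b\ge\min_\varphi f$. The deterministic versions are $FIN$ and $FIN^+$. With $\sup\emptyset=0$, put*

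$$P(\mathcal U)=\sup\{p:\mathcal U\in randFIN(p)\},\qquad P^+(\mathcal U)=\sup\{p:\mathcal U\in randFIN^+(p)\}.$$

**Definition 1.2** *A number $p\in(0,1)$ is a* cut point *if $randFIN(p)\ne randFIN(q)$ for all $q>p$. Cut points for $randFIN^+$ are defined likewise.*

**Theorem 1 ([Fre 79])** *The cut points above 1/2 are $2/3,3/5,4/7,\ldots$.*

**Theorem 2 ([FKS 96], Theorem 13)** *If $p>1/2$, then $FIN^+\cap randFIN(p)=FIN$.*

Below 1/2 the hierarchy is much harder to analyze [DKV 95, DK 97]. For learners that output only total programs, the cut points are well-ordered downwards [Amb 08]. The same was announced for unrestricted learners in [AAFGS 97], but the survey [Amb 01] reports an error in that proof and leaves the question open.

We prove in Theorem 3 that $randFIN$ and $randFIN^+$ have the same cut points throughout $(0,1)$. The interaction between the two resources therefore has to be sought in individual classes. Our main results, Theorems 4 and 5, show that it changes abruptly at 3/5.

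| Success with the bound | Success without the bound |
|---|---|
| $P^+>2/3$ | $P$ is 0 or of the form $1/n$ |
| $P^+>3/5$ | $P$ is rational, with finitely many possible values above any $\varepsilon>0$ |
| $P^+=q$, for any cut point $q\le3/5$ | every real $P$ with $0<P\le\min(q,1/7)$ occurs |

*Figure 1. The possible values of $P$.*

In particular, every $p\le1/7$ is a cut point, and this is witnessed by classes that are learnable with probability 3/5 from a bound. The constant 3/5 is sharp. We do not claim that 1/7 is.

Several ideas are borrowed. Our height functions adapt the tree labelings of [Kum 94, Amb 08], and games were used to compare teams in [AAFGS 97]. Extracting an index bound from a randomized machine is the idea behind Theorem 2. Hiding functions behind large indices goes back to Friedberg [Fri 58]; see also [HR 17] and Theorem 10 of [FKS 96]. Lemma 2.4 uses the shifting technique of [HM 85].

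## 2 Randomized finite identification and height functions

In a rooted tree, $v^-$ is the parent of $v$. Every node counts as its own ancestor and descendant.

**Definition 2.1** *A* height function *$h$ is zero at the root and nondecreasing along branches. Put $y_h(v)=h(v)-h(v^-)$. A* subtree at *a nonroot node $v$ is a finite set $S$ of descendants of $v$ that contains $v$ and the parent of each of its other members. Its* length *is $\sum_{u\in S}y_h(u)$. Its* deficit *is its number of leaves minus its length. The node $v$ is* free *if no subtree at $v$ has positive deficit. The function $h$ is* sound *if all children of the root are free.*

Occasionally only some nodes are *marked*, and then only subtrees with marked leaves count. A node $v$ is *connected to* its ancestor $u$ if no node on the path from $u$ to $v$, except possibly $u$, is free. The *block* of a free node consists of the nodes connected to it.

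If $S$ is a subtree at a child of $z$, its length is

$$\sum_{\ell\text{ leaf}}(h(\ell)-h(z))-\sum_{u\text{ not a leaf}}(\deg u-1)(h(u)-h(z)),\tag{1}$$

where $\deg u$ counts the children of $u$ in $S$.

In a finite tree with all nodes marked, the *demand* $d_h(v)$ is the largest deficit at $v$, or 0 if $v$ is free. The *load* $L_h(v)$ is the sum of the demands of the children of $v$. Then

$$d_h(v)=\max\{0,\ \max(1,L_h(v))-y_h(v)\}.\tag{2}$$

Deleting a node and attaching its children to its parent preserves soundness. So does subdividing the edge into $v$ by nodes of height $h(v)$.

**Lemma 2.1** *Let $a$ be sound, with values in $\{0,1/r,\ldots,s/r\}$. An antichain of nodes connected to one node has at most $W=s^{s+1}$ members. This also holds if only some nodes are marked.*

**Proof.** Only the root is connected to the root, so let $u$ be another node. Suppose $v_1,\ldots,v_k$ are incomparable nonfree proper descendants of $u$ whose parents have height $a(u)$. Each has a subtree of deficit at least $1/r$. Joining these to the root gives deficit at least $k/r-a(u)$, so $k\le s$.

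Now take an antichain connected to $u$, other than $\{u\}$. Replace each member higher than $u$ by its first ancestor higher than $u$. At most $s$ nodes result. Downward induction on $a(u)$ bounds the antichain by $s^{1+s-ra(u)}$. □

Strings are finite sequences of natural numbers, and $\sqsubseteq$ is the prefix relation. We assume that a machine $M$ reads at most $n$ values in $n$ steps. Let $m(\sigma)$ be the probability that $M$ produces an output within $|\sigma|$ steps on input $\sigma$. This is a computable rational number.

Call $\sigma$ *$q$-heavy* if, with probability greater than $q$, the machine outputs within these steps a program whose function extends $\sigma$. For rational $q$ the heavy strings are recursively enumerable. If $M$ identifies $f$ with probability greater than $q$, then all but finitely many prefixes of $f$ are $q$-heavy.

**Lemma 2.2** *Let $S$ be a subtree at $v$ in a tree of strings ordered by $\sqsubseteq$. Suppose its $k$ leaves $\ell$ have pairwise incomparable prefixes $\ell^\circ$. Suppose that on each $\ell$, with probability greater than $q$, $M$ outputs a program extending $\ell^\circ$ at a step in $(|v^-|,|\ell|]$. Then the $m$-length of $S$ exceeds $qk$.*

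**Proof.** Give a pair $(\tau,i)$ the probability that $M$ outputs $i$ on $\tau$ exactly at step $|\tau|$. The pairs with $\tau$ on an edge of $S$ have total weight at most the length of $S$. Each leaf accounts for weight greater than $q$, and no program serves two leaves. □

**Definition 2.2** *A* play *is a finite or infinite sequence of nonempty strings, none a prefix of an earlier one. It* follows *$f$ if it contains infinitely many prefixes of $f$.*

With the empty string as root, a play is a tree that grows one leaf at a time.

**Lemma 2.3** *Suppose an algorithm enumerates a play together with sound heights $h$ in $\{0,1/k,\ldots,l/k\}$. From it one effectively obtains a machine that identifies, with probability at least $k/l$, every function the play follows.*

**Proof.** When $\sigma$ appears, create tokens numbered $kh(\sigma^-)+1,\ldots,kh(\sigma)$ at $\sigma$. Then move tokens to $\sigma$ from its ancestors, nearest first, until it holds at least $k$. Give the root unlimited spare tokens.

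Let $kn(v)$ be the number of tokens that have entered the set of descendants of $v$ from outside. We claim that $n(v)\le d_h(v)$ always. Use induction on time and, within a step, from $\sigma$ towards the root. Demands never decrease, so suppose $n(v)$ has just grown. If $v=\sigma$, then $n(v)=1-y_h(v)$. Otherwise no token remains at $v$, so $n(v)+y_h(v)$ is the sum of $n$ over the children of $v$. This is at most $L_h(v)$, and (2) proves the claim. By soundness, no spare token is ever used.

The program of a token computes the union of the strings it visits. The machine picks $j\in\{1,\ldots,l\}$ uniformly, waits until a token numbered $j$ is created on a prefix of $f$, and outputs its program. At most one token of each number is created along $f$. If the play follows $f$, some $k$ of these tokens visit infinitely many prefixes of $f$, and their programs compute $f$. □

The heavy strings need not appear in the order of a play, since a prefix of $f$ may always be recognized after some extension that leaves $f$. The next lemma repairs this.

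First, an enumeration of strings whose antichains have size at most $W$ can be covered by $W$ *threads*, as follows. Ignore a new string if it is a prefix of the tip of a thread. If it extends a tip, make it the new tip. Otherwise start a new thread with it. The tips always form an antichain. A function with infinitely many enumerated prefixes is the union of a thread. Hence it has one of $W$ indices that can be computed in advance.

Fix integers $r,s\ge1$, and for a machine $M$ put

$$a(\sigma)=\lfloor s\,m(\sigma)\rfloor/r.\tag{3}$$

A subtree with $k$ leaves splits into $k$ paths, and rounding loses less than $1/r$ on each. By Lemma 2.2, $a$ is therefore sound on any tree of strings whose marked nodes are $(r+1)/s$-heavy.

The *base* $\rho(\sigma)$ is the shortest prefix of $\sigma$ with the same value of $a$. The strings with a common base form a *region*. In the tree of all strings, with the $(r+1)/s$-heavy strings marked, let $B(\rho)$ be the set of strings connected to $\rho$. It is recursively enumerable, uniformly in $\rho$, and its antichains have size at most $W$. For a base $\rho$ it contains all heavy strings of the region of $\rho$.

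**Lemma 2.4** *Let a set $H$ of $(r+1)/s$-heavy strings be effectively enumerated, with finitely many strings, each of length at most $t$, appearing at step $t$. For every $N$ one can select on-line $N$ subsequences, each a play, with the following property. A function with almost all its prefixes in $H$ is followed by at least $N-sW$ of them.*

**Proof.** Cover the part of $H$ in each region by $W$ threads. For each thread put $n_0=0$, and let $n_{j+1}$ be the first step at which it receives a string longer than $n_j$, or $\infty$ if there is none. For any positive integer we can compute the interval $(n_j,n_{j+1}]$ containing it.

Fix a residue $J$ modulo $N$. Call a nonempty base $\rho$ *closed* if $|\rho|\in(n_j,n_{j+1}]$ with $j\equiv J$ for some thread of the region immediately preceding $\rho$. The $J$-th play keeps each enumerated string unless it has a closed prefix or is a prefix of a string already kept.

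Let $f$ have almost all prefixes in $H$. It has at most $s$ nonempty bases, each closed for at most $W$ residues. Take any other residue $J$, and let $R$ be the last region on $f$. Since $R$ has finitely many threads, all members of $H\cap R$ that extend a sufficiently long prefix of $f$ are prefixes of $f$.

One thread of $R$ has union $f$. For large $j\equiv J$, let $\sigma$ be a string longer than $n_j$ that it receives at step $n_{j+1}$. Either $\sigma$ is kept, or it is a prefix of a kept string $\tau$ with $|\tau|\le n_{j+1}$. In the second case $\tau\in R$, since otherwise the first base on $\tau$ after $\sigma$ would be closed. So $\tau$ is a prefix of $f$. Thus the play follows $f$. □

We shall use Lemmas 2.3 and 2.4 together. Suppose that all these plays can be given, effectively and on-line, sound heights bounded by $\beta$ with a common denominator. Choosing a play at random then identifies all such functions with probability at least $(1-sW/N)/\beta$, which tends to $1/\beta$.

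Our diagonalizations against a machine $M$ create nodes by *probes*. Fix a rational $q$ and a prefix $\rho$ of $\sigma$. A probe at $\sigma$ takes an unused symbol $x$ and enumerates $\sigma x,\sigma x0,\sigma x00,\ldots$, all with the same height. It ends at $\tau$ if $|\tau|$ steps of computation reveal that, with probability greater than $q$, $M$ outputs a program extending $\sigma x$ at a step in $(|\rho|,|\tau|]$. Then $\tau$ is the new node, and Lemma 2.2 applies with $\tau^\circ=\sigma x$. If the probe never ends, the play follows $\sigma x0^\infty$, and $M$ outputs an index of this function after step $|\rho|$ with probability at most $q$.

## 3 The hierarchy with additional information

**Definition 3.1** *A* plan *is a finite rooted tree $G$ in which each nonroot node $v$ has a designated proper ancestor $v^-$. Each branch of $G$, with $v\mapsto v^-$ as its parent map, is a tree called a* scenario. *A* labeling *of $G$ is a function that is a sound height function on every scenario. The* cost *$c(G)$ is the least possible maximum of a labeling. For $\alpha\ge1$, let $C(\alpha)$ be the supremum of the costs not exceeding $\alpha$.*

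The order of $G$ represents time: a node gets its height before the rest of the scenario is known. Costs and optimal labelings are rational and can be found by linear programming. A plan with one nonroot node has cost 1.

**Lemma 3.1** *If $C(\alpha)<\alpha$, then $C(\alpha')=C(\alpha)$ for some $\alpha'>\alpha$.*

**Proof.** Put $\beta=C(\alpha)$. Let $G-v$ result from deleting $v$ and redirecting pointers from $v$ to $v^-$. Then $c(G-v)\le c(G)$. Let $G$ be minimal under deletion subject to $c(G)>\beta$. Then $c(G)>\alpha$, and $G$ has $n\ge2$ nonroot nodes.

For each $v$, label $G-v$ with maximum at most $\beta$, and give $v$ the height of $v^-$. A subtree at a child of the root then has deficit at most 1 if $v$ is one of its leaves, and at most 0 otherwise. Under the average of these $n$ functions, such a subtree with $k$ leaves has length at least $k(1-1/n)$. Hence $\alpha<c(G)\le\beta n/(n-1)$, which bounds $n$.

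So there are only finitely many minimal plans. Choose $\alpha'>\alpha$ below all their costs. □

**Lemma 3.2** *For each $p\in(0,1]$ there is $\mathcal V_p\in randFIN(p)$ with $P^+(\mathcal V_p)\le1/C(1/p)$.*

**Proof.** Let $e$ code a machine $M$, a plan $G$ and a rational $q>1/c(G)$. We walk down $G$ and probe its nodes against $M(b,\cdot)$, with $\rho$ empty. A node $v$ is probed at the string of $v^-$, or at the string $(e)$ if $v^-$ is the root. For each $v$ there is a program that waits for this probe to start and then computes its function. By the recursion theorem we may take $b$ larger than all these programs.

Let $G_v$ consist of the nodes comparable with $v$ in $G$. On finishing $v$ we maintain that the values $m/q$ at the nodes created so far do not extend to a labeling of $G_v$ bounded by $1/q$. This holds at the root. By Lemma 2.2 these values are sound on the current scenario. Hence $v$ has a child $v'$ in $G$ for which they do not extend to $G_{v'}$, since otherwise the extensions could be combined. Find $v'$ by linear programming and probe it.

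As $G$ is finite, some probe never ends. Its function $f_e$ has an index below $b$, and $M(b,\cdot)$ identifies it with probability at most $q$. Let $\mathcal V_p$ consist of the $f_e$ with $c(G)\le1/p$. To identify it, read $e=f(0)$, give the play the heights of an optimal labeling of $G$, and apply Lemma 2.3. □

**Lemma 3.3** *Let $s\ge r$, $\beta=C(s/r)$ and $k\ge1$. Some algorithm, given on-line a play with sound heights $a$ in $\{0,1/r,\ldots,s/r\}$, assigns sound heights $h\le(1+1/k)\beta$ that are multiples of $1/k$.*

**Proof.** Consider a game in which one player adds a leaf with its $a$-height, keeping $a$ sound, and the other answers with its $h$-height. The sequences of $n$ moves of the first player form a plan of cost at most $s/r$, hence at most $\beta$. Rounding an optimal labeling by $x\mapsto\lfloor(k+1)x\rfloor/k$ preserves soundness, as for (3). So the second player can survive $n$ moves for every $n$. By König's lemma she can survive forever. It suffices to show that her set of winning positions is decidable.

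In this proof freeness and blocks refer to $a$. Write $X\le Y$ if the position $X$ arises from $Y$ by deletions of two kinds:

- deleting a free node with all its descendants;
- deleting a node whose only child has the same $a$-height.

A move legal in $X$ is then legal in $Y$, and the relation persists if both get the same answer. So if $Y$ is winning, so is $X$.

We show that $\le$ is a well-quasi-order. We use Higman's lemma [Hig 52]: finite sequences over a well-quasi-order are well-quasi-ordered by termwise embedding as subsequences. Argue by downward induction on $j$ for forests of free nodes, with their descendants, hanging from a node of $a$-height $j/r$.

Each tree of such a forest is a block, with forests of the same kind hanging at greater heights. By Lemma 2.1 the block splits into boundedly many unbranched paths of constant $a$-height, arranged in one of finitely many patterns. Each path is a sequence of pairs consisting of an $h$-value and a forest. Treat the last pair as a separate coordinate and apply Higman's lemma to the others. The resulting embeddings are realized by our two kinds of deletion. Hence the trees are well-quasi-ordered, and by Higman's lemma so are the forests.

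The losing positions thus form an upward closed set with finitely many minimal members. Such a set is decidable. □

**Theorem 3** *Let $0<p\le1$ and $p^*=1/C(1/p)$.*

1. *If $q<p^*$, then $randFIN(p)\subseteq randFIN(q)$ and $randFIN^+(p)\subseteq randFIN^+(q)$.*
2. *If $q>p^*$, then $randFIN(p)\not\subseteq randFIN^+(q)$.*

*Consequently $randFIN$ and $randFIN^+$ have the same cut points, namely the $p<1$ with $p^*=p$. Moreover, $randFIN(p)\subseteq randFIN^+(q)$ implies $randFIN(p)\subseteq randFIN(q')$ for all $q'<q$.*

**Proof.** Part 2 is Lemma 3.2. Part 1 is trivial if $p^*=p$. Otherwise Lemma 3.1 provides $r,s$ with $(r+1)/s<p$ and $C(s/r)=C(1/p)$. Apply Lemma 2.4 to all heavy strings of the given machine, and then Lemmas 3.3 and 2.3 with $N$ and $k$ large. The transformation is effective in the machine, so it also applies to $M(b,\cdot)$ uniformly in $b$. □

When $p^*>p$, we do not decide the inclusions at $q=p^*$ itself.

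## 4 The threshold of incompatibility

Put $Q_0=1$ and $Q_n=(2^n)!\,Q_{n-1}$.

**Theorem 4** *Suppose $P(\mathcal U)>0$, and let $n=\lfloor1/P(\mathcal U)\rfloor$. If $P^+(\mathcal U)>3/5$, then $Q_n/P(\mathcal U)$ is an integer. If $P^+(\mathcal U)>2/3$, then $P(\mathcal U)=1/n$.*

**Proof.** For $x\ge0$ let $\kappa(x)$ be the largest multiple of $1/Q_{\lfloor x\rfloor}$ not exceeding $x$. The function $\kappa$ is nondecreasing, is constant just to the right of every point, and satisfies $\kappa(x)+1\le\kappa(x+1)$.

Choose $r,s$ such that $(r+1)/s<P(\mathcal U)$ and $\kappa(s/r)=\kappa(1/P(\mathcal U))$. Put $\alpha=s/r$ and $\beta=\kappa(\alpha)$. For the first assertion it suffices to prove $P(\mathcal U)\ge1/\beta$. Let $M$ identify $\mathcal U$ with probability greater than $(r+1)/s$, and define $a$ by (3). Let $M'$ identify $\mathcal U$ from a bound with probability greater than 3/5.

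*Obtaining bounds.* For each base $\rho$, the threads of $B(\rho)$ give a computable bound $b(\rho)$ on the least indices of the functions with infinitely many prefixes in $B(\rho)$. Let $B_t(\rho)$ be defined like $B(\rho)$ from the finitely many heavy strings known at step $t$.

Enumerate $\sigma$ into $H$ at the first step $t\ge|\sigma|$ at which it is known to be heavy for $M$, and also known to be 3/5-heavy for $M'(b(\rho),\cdot)$ for every base $\rho$ with $\sigma\in B_t(\rho)$.

Let $f\in\mathcal U$. For each of its finitely many bases $\rho$, either $b(\rho)\ge\min_\varphi f$ or only finitely many prefixes of $f$ lie in $B(\rho)$. So almost all prefixes of $f$ enter $H$. It remains to give each play of Lemma 2.4 sound heights $h\le\beta$.

*The structure of a play.* Freeness and connectedness refer to $a$ in the current finite tree, unless stated otherwise. A nonfree node stays nonfree. Let $A_u$ be the set of nodes that are connected to $u$ immediately after they appear. Call $v$ a *starter* if it is free when it appears, that is, if $y_a(v)\ge1$. Let $c(v)$ be the nearest starter among the ancestors of $v$. Then $v\in A_v\subseteq A_{c(v)}$. We also have:

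(F) *Every nonfree child $x$ of $u$ has a descendant in $A_u$.*

Indeed, take the node whose appearance made $x$ nonfree. By (2), all demands on the path from $x$ to that node were then positive.

Let $c$ be a starter, and let $v\in A_c$ appear at step $t$. We claim that $v\in B_t(\rho(c))$. In the tree of all strings, a string $\tau$ with $\rho(c)\sqsubset\tau\sqsubseteq c$ is nonfree, as the single leaf $c$ shows. A string $\tau$ with $c\sqsubset\tau\sqsubseteq v$ lies on the edge into a nonfree node of the play. A subtree of positive deficit at that node gives one at $\tau$, with the same leaves and no greater length. This proves the claim.

Thus all members of $A_c$ are 3/5-heavy for the single machine $M'(b(\rho(c)),\cdot)$. Let $m_c$ be its output probability, so $m_c(c)>3/5$. By Lemma 2.2, three incomparable members would give $3-2m_c(c)>9/5$, which is false. Two incomparable members $w,w'$ with a common ancestor $u\in A_c$ give

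$$m_c(w)+m_c(w')-m_c(u)>6/5.$$

Hence:

(G) *$A_c$ has no three pairwise incomparable members. If $w,w'\in A_c$ are incomparable, then $m_c(w),m_c(w')>4/5$, and $m_c(u)<4/5$ for each common ancestor $u\in A_c$.*

Call a nonstarter $v$ *high* if $m_{c(v)}(v)>4/5$, and *low* otherwise. This is decidable when $v$ appears.

*The new heights.* Define

$$h(v)=\begin{cases}h(v^-)+1&\text{if }v\text{ is a starter},\\ h(v^-)&\text{if }v\text{ is low},\\ \beta-\kappa(\alpha-a(v))&\text{if }v\text{ is high}.\end{cases}$$

The properties of $\kappa$ give, by induction from the root,

$$h(v)\le\beta-\kappa(\alpha-a(v)).\tag{4}$$

So $h$ is nondecreasing and bounded by $\beta$. Its values are multiples of $1/Q_{\lfloor\alpha\rfloor}$. We prove two statements by induction on time. The first implies that $h$ is sound.

(i) Every node free for $a$ is free for $h$.

(ii) Every high node $x$ has $L_h(x)\le1$.

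A new starter changes no demand. So let a nonstarter $v$ appear. Let $c$ be the free node whose block now contains $v$, and put $z=c^-$. Note that $c$ is a starter.

First let $x\ne v$ be a high node between $c$ and $v$. Then $v\in A_x$, and $A_x$ is a chain by (G). Let $w$ be its last member before $v$. Before this step $w$ had no nonfree child, by (F), so $L_h(w)=0$ by (i). One new leaf raises this load by at most 1, so $d_h(w)$ does not change. Hence $L_h(x)\le1$ persists. Thus (ii) holds throughout the block.

It remains to show $d_h(c)=0$, for then nothing changes at the proper ancestors of $c$. Suppose not, and let $S$ be a minimal subtree at $c$ with positive $h$-deficit. Each removal below would leave the deficit positive, so minimality gives the following.

- $S$ lies in the block of $c$. Otherwise remove the part at a free node other than $c$, using (i).
- No leaf of $S$ is a starter. Such a leaf has $y_h=1$ and could be removed, and $\{c\}$ itself has deficit 0.
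- Every high node of $S$ is a leaf. Otherwise remove its proper descendants, using (ii).
- No leaf $\ell$ of $S$ is low. By (F) and (G), a low $\ell$ has no sibling in $S$. Since $y_h(\ell)=0$, it could be removed.

So the leaves of $S$ are exactly its high nodes. For any other $u\in S$, the difference $h(u)-h(z)$ is the number of starters from $c$ to $u$. It is an integer, and it is at most $a(u)-a(z)$. In particular, the second sum in (1), taken for $h$, is an integer $E$ that does not exceed the same sum for $a$.

Let $S$ have $k$ leaves, and put $j=\lfloor\alpha-a(z)\rfloor\ge1$. For a starter $c'\in S$, consider the nodes $u\in S$ with $c(u)=c'$. The leaves among them, together with their starter children in $S$, form an antichain of nonfree nodes. By (F) and (G) it has at most two members. A path in $S$ contains at most $j$ starters, so $k\le2^j$.

Since $c$ is free for $a$, formula (1) gives $k+E\le\sum_\ell(a(\ell)-a(z))$. Therefore

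$$X:=\frac1k\Bigl(k+E+\sum_\ell\kappa(\alpha-a(\ell))\Bigr)\le\alpha-a(z).$$

Each $\alpha-a(\ell)$ is less than $j$, so each $\kappa(\alpha-a(\ell))$ is a multiple of $1/Q_{j-1}$. Hence $X$ is a multiple of $1/Q_j$. It follows from (4) that

$$X\le\kappa(\alpha-a(z))\le\beta-h(z).$$

This rearranges to $\sum_\ell(h(\ell)-h(z))-E\ge k$. So the $h$-deficit of $S$ is not positive, a contradiction. The first assertion is proved.

If $P^+(\mathcal U)>2/3$, use 2/3-heavy strings for $M'$. Two incomparable members of $A_c$ would give $2-m_c(c)>4/3$, so every $A_c$ is a chain. Declare all nonstarters low. The same argument then leaves no possible leaf for $S$. The heights $h$ are integers not exceeding $\alpha$, and $\lfloor\alpha\rfloor=n$. Thus $P(\mathcal U)\ge1/n$. □

Property (G) lets the learner tell in advance whether a node may later split or may later acquire a sibling. At probability exactly 3/5, one node can keep both possibilities open. This suffices to destroy the discreteness.

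**Theorem 5** *For every real $p\in(0,1/7]$ there is a class $\mathcal U$ such that:*

1. *$\mathcal U\in randFIN^+(3/5)$,*
2. *$\mathcal U\in randFIN(p)$,*
3. *$\mathcal U\notin randFIN(p')$ for every $p'>p$.*

**Proof.** Let $e$ code a machine $M$ and rationals $\alpha\ge7$ and $q>1/\alpha$. We construct a play whose strings begin with $e$.

To *open a family* at $\sigma$ is to start infinitely many copies of a procedure in parallel, using a decidable set of unused symbols after $\sigma$ and leaving infinitely many others unused. The first node of a copy is its *head*. Every probe is *owned* by a head, and its parameter $\rho$ is the string at which that head's family was opened.

*Fans and towers.* Heights in this paragraph are relative to that of $\sigma$. For $k\in\{1,2,3\}$, a *$k$-fan* probes a head of height 1, and then $k$ children of height $2-1/k$, its *tips*. The head owns these probes. Let $\lambda$ be a sum of numbers from $\{1,3/2,5/3\}$. A *tower of size $\lambda$* at $\sigma$ is empty if $\lambda=0$. Otherwise split off one summand, writing $\lambda=(2-1/k)+\lambda'$, and open a family of $k$-fans at $\sigma$. When a fan is complete, build a tower of size $\lambda'$ at each of its tips.

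Every multiple of 1/6 that is at least 4 is a possible size, because $24,\ldots,29$ are sums of 6, 9 and 10.

*Rings.* Choose $t\in[1/6,1/3)$ with $t\equiv\alpha$, and $x_i\in[0,1/6)$ with $x_i\equiv-3i\alpha$, both modulo 1/6. As $\alpha$ is rational, $(x_i)$ is periodic. Read indices modulo a period $n\ge2$. Put

$$t_i=1-2t+x_i-x_{i+1}.$$

Then $1/6<t_i<5/6$, and $t_i\equiv\alpha$ modulo 1/6. A *ring* is the following procedure.

1. Probe a head $u$ of height 1, owned by itself.
2. For each $i<n$, open at $u$ a family of *$i$-cells*. An $i$-cell probes a head $c$ of height 2 and then a child $w$ of height $2+x_i$. The head $c$ owns both probes.
3. Wait until each of these families has a complete cell $(c_i,w_i)$. Choose $i$ maximizing $m(w_i)/q-x_i$.
4. Probe two children of $w_i$ of height $2+t$, and one new child of $c_{i+1}$ of height $2+t_i$. These three *tips* are owned by $u$.
5. At each tip build a tower whose size is $\alpha$ minus the height of the tip. This is a multiple of 1/6 greater than 4.

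The construction opens a family of rings at the string $(e)$ at time 0. Let $\mathcal U_e$ consist of those functions of unending probes whose least index is at least the time at which the owner's family was opened. Let $\mathcal U$ be the union of the $\mathcal U_e$ with $\alpha\le1/p$.

*Proof of 2.* The tips of a $k$-fan have demand $1/k$, so its head is free. Hence towers add no load. The head of a cell that receives no tip is also free. In a complete ring, (2) gives

$$d(c_i)=1-2t+x_i,\qquad d(c_{i+1})=1-x_{i+1}-t_i=2t-x_i.$$

These sum to 1, so $u$ is free. The heights are thus sound, bounded by $\alpha$, and have a common denominator computable from $e$. Read $e$ and apply Lemma 2.3. The success probability is at least $1/\alpha\ge p$.

*Proof of 1.* With each head associate a smaller play, with new heights.

- For a fan or a ring, keep the probe of the head, with height 1, and those of its at most three tips, with height 5/3.
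- For a cell, keep the probes of $c$, of $w$, and of any ring tips placed in it, with heights 1, 4/3 and 5/3 respectively.

These heights are sound. In the first case each tip has demand 1/3. In the second case, two tips at $w$ give $w$ demand 1. A tip at $c$ has demand 1/3, and $w$ then has demand 2/3. No cell receives tips of both kinds.

Given $b$ and $f$, run the construction for $e=f(0)$ for $b$ steps. Finitely many families have been opened. Find the last copy that $f$ enters among these families, and apply Lemma 2.3 to the smaller play of its head.

If $f\in\mathcal U$ and $b\ge\min_\varphi f$, the family of the owner of $f$'s probe has been opened by then. The head found is either this owner or, when the probe is a ring tip, the head of the cell containing it. In both cases the smaller play follows $f$. The success probability is at least 3/5.

*Proof of 3.* Suppose $M$ identifies $\mathcal U$ with probability greater than a rational $q>p$. Choose a rational $\alpha\ge7$ with $1/q<\alpha\le1/p$, and consider the corresponding $e$.

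In a family opened at $\sigma$, only finitely many heads own an unending probe. Otherwise these probes would yield infinitely many distinct functions. One of them would have least index greater than the opening time and greater than every program that $M$ can output on $\sigma$ by step $|\sigma|$. That function would lie in $\mathcal U$, and $M$ would identify it with probability at most $q$.

So every family of fans or cells has a complete copy. Hence so does the family of rings.

For a family opened at $\sigma$, write $g(v)=(m(v)-m(\sigma))/q$. In a complete $k$-fan with head $u$, Lemma 2.2 gives $g(u)\ge1$ and

$$\sum_{\ell\text{ tip}}g(\ell)-(k-1)g(u)\ge k.$$

So some tip has $g\ge2-1/k$. By induction, a tower of size $\lambda$ at $\sigma$ raises $m$ by at least $\lambda q$ on some extension of $\sigma$.

In a complete ring, Lemma 2.2 gives $g(u)\ge1$ and $g(c_{i+1})\ge g(u)+1$. Apply it also to the subtree whose leaves are $w_{i+1}$ and the tips $\ell_1,\ell_2,\ell_3$. This subtree branches at $u$, $w_i$ and $c_{i+1}$. By (1) and the choice of $i$,

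$$\begin{aligned}g(\ell_1)+g(\ell_2)+g(\ell_3)&\ge4+g(u)+g(c_{i+1})+g(w_i)-g(w_{i+1})\\&\ge7+x_i-x_{i+1}\\&=(2+t)+(2+t)+(2+t_i).\end{aligned}$$

So at some tip $g$ is at least the height of that tip. Its tower then leads to a string with $m\ge\alpha q>1$, which is impossible. □

We can now justify the last line of Figure 1.

**Corollary 4.1** *Let $0<p\le1/7$ and $p\le q\le3/5$. There is a class $\mathcal U$ with $P(\mathcal U)=p$ and $P^+(\mathcal U)=q$ if and only if $q$ is a cut point. In particular, there is one for $q=3/5$.*

**Proof.** If $q$ is a cut point, Lemma 3.2 and Theorem 3 give $P(\mathcal V_q)=P^+(\mathcal V_q)=q$. Prefix the functions of $\mathcal V_q$ with the value 0 and those of Theorem 5 with the value 1, and take the union. Index bounds translate computably under prefixing and its inverse. So each of $P$ and $P^+$ for the union is the smaller of its two values on the parts, namely $p$ and $q$.

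If $q$ is not a cut point, Lemma 3.1 and Theorem 3 give $q_1<q<q_2$ with $randFIN^+(q_1)=randFIN^+(q_2)$. Then no class has $P^+=q$. Finally, 3/5 is a cut point by Theorem 1. □
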